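# Approximate Policy Iteration Converges at a Temperature Proportional to Its Evaluation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate policy iteration in which each policy is evaluated by on-policy Sarsa with linear function approximation. Perkins and Precup proved that it converges if the improvement step is smooth enough. The smoothing they require grows with the rewards and with the ill-conditioning of the features, and they give no guarantee on the limit. We prove that smoothing on the scale of the evaluation error suffices. Let $\delta$ bound that error, $H$ be the effective horizon and $T$ the mixing time. With softmax improvement and an entropy bonus at temperature $\tau\ge100\,\delta(\sqrt H+\sqrt T)$, the algorithm converges geometrically to a unique policy, whose loss is $O(H\tau\log n)$ for $n$ actions. The threshold depends on nothing else, and it is optimal up to the constant. Without the bonus, convergence with loss proportional to $\delta$ is still possible, but for Lipschitz rules based on action gaps the factor of proportionality must be at least exponential in $\sqrt H$.

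## 1 Introduction

Approximate policy iteration has two classical guarantees. The first concerns quality: if every policy is evaluated to within $\delta$, greedy improvement eventually produces policies within $2\gamma\delta/(1-\gamma)^2$ of optimal [2]. These policies need not converge, however small $\delta$ is. Each policy determines the distribution under which its values are fitted, and this feedback can sustain cycles [2, 8].

The second guarantee concerns convergence. Smoothing the improvement step ensures that fixed points exist [6], and Perkins and Precup [15] showed that a sufficiently small Lipschitz constant makes the iteration a contraction. Similar conditions give convergence of on-line Sarsa [13, 21]. But the admissible constant shrinks as the rewards grow, even when the approximation is perfect. As Zhang, Tachet des Combes and Laroche [20] point out, conditions of this kind can keep a softmax policy close to uniform. Perkins and Precup asked how little smoothing suffices and how good the resulting policies are. Van Roy [19] bounded the loss of fixed points under state aggregation, a result that does not require the iteration to reach them.

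Modern algorithms often combine softmax improvement with an entropy bonus [7, 9]. Under approximation, their performance analyses give convergence up to an error floor [3, 4, 7], or assume that the errors vanish [16]. The closest work is that of van der Laan and Kallus [18]. They use the fact that the soft Bellman operator linearizes to a policy evaluation operator, which contracts in an on-policy norm. They obtain convergence of a reweighted fitted Q-iteration to the soft optimum when that optimum is exactly representable, by annealing the temperature and freezing the weights within each stage. Methods that retain the previous policy, such as conservative policy iteration [10], can be made to stop, but where they stop may depend on where they start.

We show that the two guarantees can hold together. The features may be misspecified, the temperature is fixed, and the sampling distribution changes with every policy. We determine, up to a constant factor, the temperature above which the iteration is guaranteed to converge to a unique limit. The main observation is that a bound on the *size* of Sarsa's error already limits how quickly that error can *change* with the policy, provided that changes in the sampling distribution are measured in Hellinger distance. We also analyze the original algorithm of [15], which has no bonus, and show that it pays superpolynomially more for the same guarantee.

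## 2 Markov Decision Processes and Value Functions

Consider a Markov decision process with finite state set $S$, a set $A$ of $n\ge2$ actions, expected rewards $r$, transition probabilities $p^a_{s,s'}$ and discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. For a policy $\pi$, $q\in\mathbb R^{S\times A}$ and $v\in\mathbb R^S$, write
$$(\pi q)(s)=\sum_a\pi(s,a)q(s,a),\qquad (Pv)(s,a)=\sum_{s'}p^a_{s,s'}v(s').$$
Then $P^\pi q=P(\pi q)$ and $M^\pi v=\pi(Pv)$ are the transition operators on state-action pairs and on states. The entropy $\mathrm{Ent}(\pi)$, the divergence $\mathrm{KL}(\pi\|\pi')$ and the variance $\mathrm{Var}_\pi q$ are taken over actions, so they are functions of the state. The policy $\mathrm{softmax}(q)$ chooses $a$ in state $s$ with probability proportional to $\exp q(s,a)$. An unmarked norm $\|\cdot\|$ is the maximum norm.

We allow a bonus $b^\pi\in\mathbb R^S$, and define values by
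$$Q^\pi=r+\gamma PV^\pi,\qquad V^\pi=\pi Q^\pi+b^\pi .$$
Performance is always measured without the bonus. If $V_0^\pi$ is the ordinary value function and $V_0^*$ the optimal one, the *loss* of $\pi$ is $\|V_0^*-V_0^\pi\|$. A policy is *positive* if all its action probabilities are positive.

**Assumption 1** *The state chain is irreducible and aperiodic under the uniform policy, and hence under every positive policy.*

For positive $\pi$, let $p^\pi$ and $\mu^\pi$ be the stationary distributions over states and over state-action pairs. We say that $\pi$ *mixes in time* $T$, an integer $T\ge1$, if any two rows of $(M^\pi)^T$ are within $1/4$ in total variation.

Action values are approximated by $\Phi\mathbf w$, where the rows of $\Phi$ are feature vectors $\Phi(s,a)$.

**Assumption 2** *$\Phi$ has full column rank.*

## 3 Approximate Policy Iteration

---

**Inputs:** a positive policy $\pi_0$, an improvement operator $\Gamma$, and a bonus rule $\pi\mapsto b^\pi$.

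**for** $i=0,1,2,\dots$ **do**

- **Policy evaluation:** follow $\pi_i$, and until $\mathbf w$ converges apply
$$\mathbf w\leftarrow\mathbf w+\alpha_t\Phi(s_t,a_t)\big(r_t+\gamma b^{\pi_i}(s_{t+1})+\gamma\Phi(s_{t+1},a_{t+1})\cdot\mathbf w-\Phi(s_t,a_t)\cdot\mathbf w\big).$$
- **Policy improvement:** set $\hat Q^{\pi_i}=\Phi\mathbf w$ and $\pi_{i+1}=\Gamma(\hat Q^{\pi_i})$.

---

Figure 1: Approximate policy iteration with Sarsa evaluation.

We consider two versions of Figure 1. The *plain* algorithm, studied in [15], has $b^\pi=0$. The *soft* algorithm at temperature $\tau$ has $\Gamma(q)=\mathrm{softmax}(q/\tau)$ and $b^\pi=\tau\,\mathrm{Ent}(\pi)$.

Fix $\delta>0$ and $T\ge1$. Call a policy **regular** if it is positive, mixes in time $T$, and satisfies
$$\|\hat Q^\pi-Q^\pi\|\le\delta .$$
A run is regular if all its policies are. The condition on the error is the one used in the classical performance bound [2]. A *fixed point* is a policy with $\pi=\Gamma(\hat Q^\pi)$, and a *cycle* is a periodic run that is not constant.

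**Theorem 1** *Suppose that*
$$\tau\ge100\,\delta\,(\sqrt H+\sqrt T).$$
*Then the soft algorithm has at most one regular fixed point, and every regular run converges to such a point, $\pi_\infty$. Moreover, $\|\hat Q^{\pi_i}-\hat Q^{\pi_\infty}\|=O(2^{-i})$, and the loss of $\pi_\infty$ is at most $1.01\,H\tau\log n$.*

In particular, if the improvement step only produces regular policies, the algorithm reaches the same limit from every initial policy. At the threshold temperature, the loss of that limit is proportional to $\delta$. The threshold does not involve the size of the rewards, the numbers of states and features, the conditioning of $\Phi$, or any lower bound on visitation probabilities. The proof also gives a convergence rate for $\mu^{\pi_i}$ that is free of the numbers of states and features.

The threshold cannot be improved beyond its constant.

**Theorem 2** *For all $\gamma$, $\delta$, $T$ and $0<\tau<\delta(\sqrt H+\sqrt T)/40$, there is a two-action problem on which the soft algorithm has two distinct regular fixed points. If $\tau<\delta\sqrt T/20$, there is also one on which it has a regular cycle.*

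Our last theorem concerns the plain algorithm. With actions $\pm1$, a *gap rule* is an operator that chooses action $+1$ with probability $G(q(s,+1)-q(s,-1))$, for some locally Lipschitz $G:\mathbb R\to(0,1)$.

**Theorem 3** *Consider the plain algorithm.*

*(a) For all $\gamma,n,\delta,T$ there is a Lipschitz operator $\Gamma$, which is a gap rule when $n=2$, with the following property. On every problem there is at most one regular fixed point, every regular run converges geometrically to such a point, and its loss is at most $n^{O(H^2)}\sqrt T\,\delta$.*

*(b) Let $\gamma\ge3/4$ and $T\ge2H$. Suppose that a gap rule, which may depend on $\gamma,\delta,T$, has no regular cycle on any two-action problem with discount $\gamma$. Then on some one-state problem with exact evaluation, it converges to a policy with loss at least $\frac{1}{240}H\delta\exp(\sqrt H/8)$.*

Thus the operator in the algorithm of Perkins and Precup can be chosen so that the limit becomes optimal as $\delta\to0$. With a gap rule, however, the loss is superpolynomial in $H$, whereas with the bonus it is polynomial. Softmax without a bonus was already known to admit several fixed points in tabular problems [1]. Part (b) applies to every gap rule.

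The results have limitations. Evaluation is run to convergence, and $\delta$ is a maximum-norm error. In Theorem 1, $\delta$ also refers to values that include the bonus, so the hypothesis requires reasonably good features.

For an example in which it holds, take rewards in $[0,1]$ and aggregate state-action pairs into cells. Suppose that within each cell, rewards differ by at most $\zeta$ and transition laws by at most $\zeta$ in total variation. Then $Q^\pi$ varies by at most $\zeta(1+H+H\tau\log n)$ on a cell. Averaging over cells does not expand the maximum norm, so the evaluation error of every positive policy is at most $H$ times this amount. Hence any given $\tau$ is admissible once $\zeta$ is small in terms of $\tau,H,T,n$.

## 4 Proof of Theorem 1

Dividing the rewards by $\tau$, we assume in this section that $\tau=1$. When two policies $\pi,\pi'$ are compared, unprimed symbols such as $p,\mu,M,Q,\hat Q,b$ belong to $\pi$, and primed symbols to $\pi'$. We repeatedly use the identity
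$$\pi q+\mathrm{Ent}(\pi)=\log\sum_a\exp q(\cdot,a)-\mathrm{KL}\big(\pi\,\|\,\mathrm{softmax}(q)\big).\tag{1}$$

### 4.1 Probabilities Under Neighboring Policies

**Lemma 1** *Let $\pi'\propto\pi\exp f$ in each state.*

*(i) Both $\mathrm{KL}(\pi\|\pi')$ and $\mathrm{KL}(\pi'\|\pi)$ are at most $\|f\|^2/2$. Also $(\pi\exp f)(\pi\exp(-f))\le\exp\|f\|^2$.*

*(ii) If $\|f\|\le1/3$, both divergences are at most $\mathrm{Var}_\pi f$, and $|(\pi'-\pi)q|\le2\sqrt{\mathrm{Var}_\pi f\;\mathrm{Var}_\pi q}$ for every $q$.*

**Proof:** Fix a state. Let $\sigma_t\propto\pi\exp(tf)$ and $\Lambda(t)=\log(\pi\exp(tf))$, so that $\Lambda''(t)=\mathrm{Var}_{\sigma_t}f\le\|f\|^2$. The two divergences equal $\int_0^1(1-t)\Lambda''\,dt$ and $\int_0^1t\Lambda''\,dt$, and Taylor's theorem gives $\Lambda(1)+\Lambda(-1)\le\|f\|^2$. This proves (i).

If $\|f\|\le1/3$, then $\sigma_t\le2\pi$ for $t\in[0,1]$, so $\mathrm{Var}_{\sigma_t}\le2\,\mathrm{Var}_\pi$. Part (ii) follows from the same integrals and from $(\pi'-\pi)q=\int_0^1\mathrm{Cov}_{\sigma_t}(f,q)\,dt$. $\square$

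Let $h(\alpha,\beta)=\|\sqrt\alpha-\sqrt\beta\|_2$ be the Hellinger distance. It dominates total variation, and $h^2\le\mathrm{KL}$. For $v\ge0$, the triangle inequality gives
$$\sqrt{E_{p'}v}\le\sqrt{E_pv}+\sqrt{\|v\|}\;h(p,p').\tag{2}$$
We use the following theorem of Cohen et al. [5]: if any two rows of a stochastic matrix $M$ are within $\vartheta$ in total variation, then $h^2(\alpha M,\beta M)\le\vartheta\,h^2(\alpha,\beta)$.

Let $\nu^\pi$ be the stationary law of two consecutive state-action pairs $(x_0,x_1)$. The next lemma has a factor $\sqrt T$ where the usual total variation bound has $T$. A related effect for Gibbs samplers is studied in [12].

**Lemma 2** *Let $\pi,\pi'$ be positive, let $\pi'$ mix in time $T$, and let $E_p\mathrm{KL}(\pi\|\pi')\le K$. Then $h(p,p')\le2\sqrt{TK}$ and $h(\nu,\nu')\le3.5\sqrt{TK}$.*

**Proof:** Start from $p$ and run either policy for $T$ steps. By the chain rule and stationarity, the divergence between the path laws is at most $TK$. Hence
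$$h(p,p')\le h(p,pM'^T)+h(pM'^T,p'M'^T)\le\sqrt{TK}+\tfrac12h(p,p'),$$
where the superscript denotes the $T$-th power. This proves the first claim.

Let $\tilde\nu$ be the law of $(x_0,x_1)$ when $s_0\sim p$ and both actions follow $\pi'$. Then $\mathrm{KL}(\nu\|\tilde\nu)\le2K$ and $h(\tilde\nu,\nu')=h(p,p')$. So $h(\nu,\nu')\le\sqrt{2K}+2\sqrt{TK}$. $\square$

We will need to move an estimate from $p$ to $p'$, although the ratio $p'/p$ may be enormous. The next lemma does this. It is inspired by the stability of BMO martingales under changes of measure [11].

**Lemma 3** *Let $\pi,\pi'$ be positive, let $\pi'$ mix in time $T$, and let $k\in\mathbb R^S$ bound both $\mathrm{KL}(\pi\|\pi')$ and $\mathrm{KL}(\pi'\|\pi)$. Put $R=(I-\gamma M)^{-1}k$. If $\|R\|\le\min\{1/6,\,H/(200T)\}$, then $E_{p'}k\le4E_pk$.*

**Proof:** Let $\chi=\log(1+3R)$. The divergence of row $s$ of $M'$ from row $s$ of $M$ is at most $k(s)$. The variational formula for divergence therefore gives $M'\chi\le k+\log(1+3MR)$. By concavity of the logarithm, and since $\gamma MR=R-k$,
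$$\gamma M'\chi\le k+\log(1+3R-3k)\le k+\chi-\frac{3k}{1+3R}\le\chi-k.$$
Averaging under $p'$ gives $E_{p'}k\le E_{p'}\chi/H\le3E_{p'}R/H$.

Put $K=E_pk$, so that $E_pR=HK$. By (2) and Lemma 2,
$$\sqrt{E_{p'}R}\le\sqrt{HK}+2\sqrt{\|R\|TK}\le1.15\sqrt{HK}.$$
The claim follows because $3\cdot1.15^2<4$. $\square$

### 4.2 The Values Learned in the Policy Evaluation Step

This subsection applies to any bonus. Let $\pi$ be positive, and write $\varepsilon=\hat Q-Q$. Tsitsiklis and Van Roy [17] show that, under the usual step-size conditions, evaluation converges almost surely to the unique $\hat Q$ in the column space of $\Phi$ satisfying
$$\langle f,(I-\gamma P^\pi)\varepsilon\rangle_\mu=0\quad\text{for all $f$ in that space.}\tag{3}$$
Here $\langle f,z\rangle_\mu=E_\mu[fz]$. Since (3) is a nonsingular linear system, $\hat Q^\pi$ is continuous on the set of positive policies.

Define $\mathcal E_\pi(f)=\langle f,(I-\gamma P^\pi)f\rangle_\mu$, a quadratic form familiar from the analysis of temporal differences [14, 17]. Define also $\nabla f=f(x_1)-\gamma f(x_0)$. For all $f,z\in\mathbb R^{S\times A}$ and $v\in\mathbb R^S$,
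$$\langle f,(I-\gamma P^\pi)z\rangle_\mu=E_\nu[z(x_1)\nabla f],\tag{4}$$
$$E_p\mathrm{Var}_\pi f\le E_\nu(\nabla f)^2\le2\mathcal E_\pi(f),\qquad E_\mu f^2\le H\mathcal E_\pi(f),\tag{5}$$
$$|\langle f,Pv\rangle_\mu|\le\min\Big\{\|f\|\,E_p|v|,\ \sqrt{H\mathcal E_\pi(f)\,E_pv^2}\Big\}.\tag{6}$$
Equation (4) follows from stationarity. In (5), the first inequality follows by conditioning on $x_0$ and $s_1$, the second by expanding the square, and the third from $\langle f,P^\pi f\rangle_\mu\le E_\mu f^2$. For (6), write $\langle f,Pv\rangle_\mu=E_\nu[f(x_0)v(s_1)]$.

For two positive policies, let
$$f=\hat Q'-\hat Q,\qquad N=N(\pi,\pi')=\sqrt{\mathcal E_\pi(f)+\mathcal E_{\pi'}(f)},$$
$$g=(\pi'-\pi)Q+b'-b,\qquad g'=(\pi'-\pi)Q'+b'-b.$$
The next lemma shows that the effect of changing the sampling distribution is proportional to $\delta$. No feature matrix is inverted.

**Lemma 4** *If $\pi,\pi'$ are regular and $E_p\mathrm{KL}(\pi\|\pi')\le K$, then*
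$$N^2\le14\,\delta\sqrt{TK}\,N+|\langle f,Pg'\rangle_\mu|+|\langle f,Pg\rangle_{\mu'}|.$$

**Proof:** Subtracting the two Bellman equations gives
$$(I-\gamma P^\pi)(Q'-Q)=\gamma Pg',\qquad(I-\gamma P^{\pi'})(Q'-Q)=\gamma Pg.$$
By (3) and (4), $E_\nu[\varepsilon(x_1)\nabla f]=0$ and $E_{\nu'}[\varepsilon'(x_1)\nabla f]=0$. Since $f=\varepsilon'-\varepsilon+(Q'-Q)$,
$$\mathcal E_\pi(f)=E_\nu[\varepsilon'(x_1)\nabla f]+\gamma\langle f,Pg'\rangle_\mu,\qquad
\mathcal E_{\pi'}(f)=-E_{\nu'}[\varepsilon(x_1)\nabla f]+\gamma\langle f,Pg\rangle_{\mu'}.$$
Adding these and inserting the two vanishing expectations,
$$N^2=(E_\nu-E_{\nu'})\big[(\varepsilon+\varepsilon')(x_1)\nabla f\big]+\gamma\langle f,Pg'\rangle_\mu+\gamma\langle f,Pg\rangle_{\mu'}.$$
Factor $\nu-\nu'=(\sqrt\nu-\sqrt{\nu'})(\sqrt\nu+\sqrt{\nu'})$. By Cauchy–Schwarz and (5), the first term is at most
$$2\delta\,h(\nu,\nu')\Big(\sqrt{2\mathcal E_\pi(f)}+\sqrt{2\mathcal E_{\pi'}(f)}\Big)\le4\delta\,h(\nu,\nu')\,N.$$
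Lemma 2 completes the proof. $\square$

### 4.3 Reaching a Neighborhood of the Optimum

Let $Q^*,V^*$ be the unique solution of $Q^*=r+\gamma PV^*$, $V^*=\log\sum_a\exp Q^*(\cdot,a)$, and let $\pi^*=\mathrm{softmax}(Q^*)$. For any policy, put $U=Q^*-Q^\pi$ and $Y=V^*-V^\pi$. By (1),
$$U=\gamma PY,\qquad Y=\pi U+\mathrm{KL}(\pi\|\pi^*).$$
Thus $Y=(I-\gamma M^\pi)^{-1}\mathrm{KL}(\pi\|\pi^*)\ge0$ and $U\ge0$. Let $c=H\delta^2$. The hypothesis of Theorem 1 gives $c\le10^{-4}$.

**Lemma 5** *Let $\pi$ be regular, $\pi'=\mathrm{softmax}(\hat Q^\pi)$ and $u=\|Q^*-Q^\pi\|$. Then*
$$\|V^*-V^{\pi'}\|\le u-\tfrac12\big(1-\exp(-2u)\big)+c.$$

**Proof:** Let $W=-\log(\pi^*\exp(-U))$, which takes values in $[0,u]$. Let $\bar\pi=\mathrm{softmax}(Q^\pi)$, so that $\bar\pi(s,a)=\pi^*(s,a)\exp(W(s)-U(s,a))$. Every policy $\sigma$ satisfies
$$\sigma U+\mathrm{KL}(\sigma\|\pi^*)=W+\mathrm{KL}(\sigma\|\bar\pi).\tag{7}$$
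Taking $\sigma=\pi$ gives $Y\ge W$, and hence $U\ge\gamma PW$.

Since $\pi'\propto\bar\pi\exp\varepsilon$, Lemma 1(i) gives $\mathrm{KL}(\pi'\|\bar\pi)\le\delta^2/2$ and $\sum_a\bar\pi^2/\pi'\le\exp\delta^2$. Applying Cauchy–Schwarz to $1=\sum_a\bar\pi\exp(U-W)$ then yields
$$\pi'\exp(2U)\ge\exp(2W-\delta^2)\ge(1-\delta^2)\exp(2W).$$

Define $\psi(x)=x-\frac12\exp(-2u)(\exp(2x)-1)$. The last display and (7), with $\sigma=\pi'$, give
$$\pi'\psi(U)+\mathrm{KL}(\pi'\|\pi^*)\le\psi(W)+\delta^2.$$
On $[0,u]$ the function $\psi$ is increasing and concave, and $\psi(0)=0$. Therefore $\gamma P\psi(W)\le\psi(\gamma PW)\le\psi(U)$, and so
$$\mathrm{KL}(\pi'\|\pi^*)\le(I-\gamma M')\psi(W)+\delta^2.$$
Applying the nonnegative operator $(I-\gamma M')^{-1}$ gives $V^*-V^{\pi'}\le\psi(W)+c\le\psi(u)+c$. $\square$

Along a regular run, let $u_i=\|Q^*-Q^{\pi_i}\|$. Lemma 5 gives $u_{i+1}\le\gamma u_i$ when $u_i\ge1/2$. When $u_i\le1/2$, it gives $u_{i+1}\le u_i^2+c\le u_i/2+c$. Consequently,
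$$u_i\le3c\quad\text{for all }i\ge i_1,\qquad i_1=O\big(H\log(2+u_0)+\log(1/c)\big).\tag{8}$$
Write $f_i=\hat Q^{\pi_i}-\hat Q^{\pi_{i-1}}$. Since $\delta\le1/200$, for $i>i_1$ we have
$$\|f_i\|\le D:=2\delta+3c\le0.0103 .$$

**Lemma 6** *If $i>i_1$ and $\pi=\pi_i$, then $(I-\gamma M^\pi)^{-1}\mathrm{Var}_\pi f_i\le9c$.*

**Proof:** Let $\Delta=Q^{\pi_i}-Q^{\pi_{i-1}}$, so that $\|\Delta\|\le3c$. With $\bar\pi=\mathrm{softmax}(Q^{\pi_{i-1}})$, identity (1) and Lemma 1(i) give
$$(I-\gamma P^\pi)\Delta=\gamma P\big(\mathrm{KL}(\pi_{i-1}\|\bar\pi)-\mathrm{KL}(\pi\|\bar\pi)\big)\ge-\delta^2/2.$$
Let $Z=3c-\Delta$, which lies in $[0,6c]$, and let $z=\pi Z$. Then $\gamma Pz\ge Z-3.5\delta^2$, so
$$\gamma P(z^2)\ge(\gamma Pz)^2\ge2Z\,\gamma Pz-Z^2\ge Z^2-42c\delta^2 .$$
Averaging over actions gives $\mathrm{Var}_\pi\Delta\le42c\delta^2-(I-\gamma M^\pi)z^2$. Hence $(I-\gamma M^\pi)^{-1}\mathrm{Var}_\pi\Delta\le42c^2$. Finally, $\mathrm{Var}_\pi f_i\le2\mathrm{Var}_\pi\Delta+8\delta^2$, and $84c^2+8c\le9c$. $\square$

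### 4.4 Contraction Argument

We show that the quantities $N_i=N(\pi_{i-1},\pi_i)$ contract. They are measured in different norms, but consecutive ones share the policy $\pi_i$.

**Proof of Theorem 1:** Fix a regular run and $i>i_1$. Take $\pi=\pi_i$ and $\pi'=\pi_{i+1}$, so that $f=f_{i+1}$ and $N=N_{i+1}$. Let $k=\mathrm{Var}_\pi f_i$ and $K=2N_i^2$.

Since $\pi'\propto\pi\exp f_i$, Lemma 1(ii) shows that $k$ bounds both divergences between $\pi$ and $\pi'$. Lemma 6 verifies the hypothesis of Lemma 3, because $9c\le1/6$ and $9\delta^2T\le1/200$. Together with (5), this gives
$$E_pk\le K,\qquad E_{p'}k\le4K.$$

Because $\pi'=\mathrm{softmax}(\hat Q)$, identity (1) gives $(\pi'-\pi)\hat Q+b'-b=\mathrm{KL}(\pi\|\pi')$. This is the role of the bonus: it cancels the first-order term, whose size would depend on the action values. We obtain
$$g=\mathrm{KL}(\pi\|\pi')-(\pi'-\pi)\varepsilon,\qquad g'=\mathrm{KL}(\pi\|\pi')+(\pi'-\pi)f-(\pi'-\pi)\varepsilon'.$$
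By Pinsker's inequality, the terms containing $\varepsilon$ or $\varepsilon'$ are at most $\delta\sqrt{2k}$ in absolute value. By Lemma 1(ii), $|(\pi'-\pi)f|\le2\sqrt{k\,\mathrm{Var}_\pi f}$. Apply the second bound of (6) to the terms containing $\varepsilon$ or $\varepsilon'$, and the first bound to the others:
$$|\langle f,Pg\rangle_{\mu'}|\le4DK+\delta\sqrt{8HK\,\mathcal E_{\pi'}(f)},$$
$$|\langle f,Pg'\rangle_\mu|\le DK+2D\sqrt{2K\,\mathcal E_\pi(f)}+\delta\sqrt{2HK\,\mathcal E_\pi(f)}.$$
Lemma 4 now yields
$$N^2\le\big(14\delta\sqrt T+\delta\sqrt{10H}+3D\big)\sqrt K\,N+5DK\le0.171\sqrt K\,N+0.052K.\tag{9}$$
Thus $N_{i+1}^2\le\frac14N_iN_{i+1}+\frac18N_i^2$, which implies
$$N_{i+1}\le N_i/2 .$$

*Convergence.* For $i\ge i_1$ we have $\|\hat Q^{\pi_i}-Q^*\|\le D$, so the policies remain in a compact set of positive policies. On that set the entries of $\mu^\pi$ are bounded below, and (5) gives $\|f_i\|=O(2^{-i})$. Hence the values and policies converge. By continuity, the limit is a regular fixed point.

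*Uniqueness.* Let $\pi,\pi'$ be regular fixed points. Applying (8) to the two constant runs gives $\|f\|\le D$. Now $\pi'\propto\pi\exp f$, so $k=\min\{\mathrm{Var}_\pi f,\mathrm{Var}_{\pi'}f\}$ bounds both divergences. By (5), both $E_pk$ and $E_{p'}k$ are at most $K=2N^2$. By (1),
$$g=-\mathrm{KL}(\pi'\|\pi)-(\pi'-\pi)\varepsilon,\qquad g'=\mathrm{KL}(\pi\|\pi')-(\pi'-\pi)\varepsilon'.$$
The same estimates give (9), which now implies $N^2\le\frac38N^2$. So $f=0$ and $\pi=\pi'$.

*Loss.* Lemma 5 and (8) give $\|V^*-V^{\pi_\infty}\|\le9c^2+c\le2H\delta^2$. Also $V_0^*\le V^*$ and $V_0^{\pi_\infty}\ge V^{\pi_\infty}-H\log n$. The loss is therefore at most $H(\log n+2\delta^2)\le1.01H\log n$. $\square$

The constant in $O(2^{-i})$ depends on the smallest visitation probability, but the stationary distributions converge at a rate that does not. Lemma 2 gives $h(\mu^{\pi_i},\mu^{\pi_{i+1}})\le5\sqrt T N_i$ for $i>i_1$, and $N_{i_1+1}\le2D$. We may enlarge $\delta$ until the hypothesis is an equality, so that $\log(1/c)=O(1+\log T)$. In the original units,
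$$h(\mu^{\pi_i},\mu^{\pi_\infty})\le2^{\,i_0-i},\qquad i_0=O\big(H\log(2+\|Q^*-Q^{\pi_0}\|/\tau)+\log T\big).$$

## 5 Proofs of the Lower Bounds

In this section the actions are $a=\pm1$. Call a policy *constant with mean $m$* if its expected action is $m\in(-1,1)$ in every state.

### 5.1 Feedback Through the Sampling Distribution

Fix $\ell\ge1$ and $F:\{\pm1\}^\ell\to\mathbb R$. Consider the process with state $(y,\xi)$, where $y$ lists the last $\ell$ actions and $\xi$ is a uniform random sign drawn afresh at each step. The reward is $\xi F(y)$, and the two features are $1$ and $a+\xi$.

If the second feature has weight $w$, the estimated action gap is $2w$ in every state. So softmax, like any gap rule, produces a constant policy.

**Lemma 7** *In this process, with or without the entropy bonus, a constant policy with mean $m$ mixes in time $T$ for every $T\ge\ell$. Its evaluation error is at most $4\|F\|$, and the second feature receives weight*
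$$w=\frac{E_mF}{2-m^2},$$
*where $E_m$ is the expectation over independent signs of mean $m$.*

**Proof:** After $\ell$ steps the state is independent of the initial state. The bonus is constant and future rewards have mean zero, so $Q^\pi-r$ is constant. The operator $P^\pi$ maps $r$ and both features to constants, so $P^\pi\varepsilon$ is the constant $E_\mu\varepsilon$. Taking $f=1$ in (3) shows that this constant is zero.

Equation (3) therefore says that $\hat Q^\pi$ is the least-squares fit of $Q^\pi$. This gives $w=\mathrm{Cov}(a+\xi,r)/\mathrm{Var}(a+\xi)$, which is the stated value, and $\varepsilon=w(a-m+\xi)-r$. Since $|w|\le\|F\|$, we have $\|\varepsilon\|\le4\|F\|$. $\square$

**Proof of Theorem 2:** At least one of $\tau<\delta\sqrt T/20$ and $\tau<\delta\sqrt H/20$ holds.

*Suppose that $\tau<\delta\sqrt T/20$.* Let $\ell\ge T/2$ be the largest odd integer not exceeding $T$, and take $F(y)=\pm\frac\delta4\,\mathrm{sign}(\sum_jy_j)$. By Lemma 7, every constant policy is regular. Since $m=\tanh(w/\tau)$, one iteration maps $w$ to $\pm\Psi(w)$, where $\Psi$ is odd, bounded and smooth. Its slope at zero is
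$$\Psi'(0)=\frac{\delta}{8\tau}\,E_0\Big|\sum_jy_j\Big|\ge\frac{\delta}{8\tau}\sqrt{\ell/3}>1.$$
The first inequality follows from Hölder's inequality and $E_0(\sum_jy_j)^4\le3\ell^2$. Hence $\Psi(w)=w$ for some $w>0$. With the plus sign, $0$ and $w$ give distinct fixed points. With the minus sign, $w$ and $-w$ give a cycle.

*Suppose that $\tau<\delta\sqrt H/20$.* Let the state be the fresh sign $\xi$ alone, so that every policy mixes in one step. Put $\theta=H^{-1/2}$. Use the single feature $1+\theta(a+\xi)$ and the reward $\kappa(a-\xi)-\gamma\tau\log2$. A constant policy with mean $m$ has bonus $\tau\log2+\beta(m)$, where $\beta(m)=O(m^2)$. Solving the Bellman equation and (3) gives
$$Q^\pi=\kappa(a-\xi)+\gamma H(\kappa m+\beta(m)),\qquad w=\frac{\kappa m+\gamma\beta(m)(1+\theta m)}{\theta^2\,[\,2-m^2+(1+\theta m)^2\,]}.$$
The policy is a fixed point exactly when $\theta w=\tau\,\mathrm{artanh}\,m$. This holds at $m=0$ for every $\kappa$.

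For small $m\ne0$ the condition is a linear equation in $\kappa$, whose solution $\kappa(m)$ tends to $3\tau\theta$ as $m\to0$. The process with $\kappa=\kappa(m)$ has fixed points with means $0$ and $m$. As $m\to0$, both evaluation errors tend to $6\tau\theta<\delta$. So both fixed points are regular for small $m$. $\square$

### 5.2 Cycles Under Exact Evaluation

**Lemma 8** *Let $\gamma\ge3/4$ and $T\ge2H$. Suppose that $G$ is differentiable at $x$ and $|xG'(x)|>2/\sqrt H$. Then the plain algorithm with gap rule $G$ has a regular cycle of period three on some problem with $\Phi=I$.*

**Proof:** We write down the cycle first and then construct the process. Let $\omega$ be a primitive cube root of unity. Every real sequence of period three has the form $y_i=\bar y+\mathrm{Re}(\tilde y\,\omega^i)$ for a unique mean $\bar y$ and complex *amplitude* $\tilde y$.

Put $d=xG'(x)$, $\alpha=G(x)+d\,\omega^{-1}$ and $C=|\alpha|+|1-\alpha|$. Then
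$$C\ge|\alpha+1-\bar\alpha|=\sqrt{1+3d^2}>\gamma^{-2},$$
because $\gamma^{-4}-1\le9/H$ for $\gamma\ge3/4$. The numbers
$$\lambda_+=\frac{\bar\alpha}{C|\alpha|},\qquad\lambda_-=\frac{1-\bar\alpha}{C|1-\alpha|}$$
satisfy $\alpha\lambda_++(1-\alpha)\lambda_-=1$ and $|\lambda_\pm|=1/C<\gamma^2$.

Let the states be the $J$-th roots of unity. Choose $J$ so large that the interior of their convex hull contains the closed disc of radius $1/(C\gamma^2)$. For a small $t>0$ and each state $z$, define
$$V_i(z)=t\,\mathrm{Re}(z\omega^i),\qquad x_i(z)=x+t\,\mathrm{Re}\big((\lambda_+-\lambda_-)z\omega^i\big),\qquad\pi_i(z,+1)=G(x_{i-1}(z)),$$
$$Q_i(z,-1)=V_i(z)-G(x_{i-1}(z))\,x_i(z),\qquad Q_i(z,+1)=Q_i(z,-1)+x_i(z).$$
By construction, $\pi_iQ_i=V_i$ and $\pi_{i+1}=\Gamma(Q_i)$.

The sequence $G(x_{i-1}(z))x_i(z)$ has amplitude $t\alpha(\lambda_+-\lambda_-)z+o(t)$. It follows that $Q_i(z,\pm1)$ has amplitude $t\lambda_\pm z+o(t)$. For small $t$, the amplitude of each $Q_i(z,a)$ is therefore exactly $\gamma^2t\sum_{z'}\rho^a_{z,z'}z'$ for some probability vector $\rho^a_{z,\cdot}$.

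Set $p^a_{z,z'}=\gamma\rho^a_{z,z'}+(1-\gamma)/J$, and let $r(z,a)$ be the mean of $Q_i(z,a)$ over $i$. The roots of unity sum to zero, so comparing means and amplitudes gives $Q_i=r+\gamma PV_i$. Hence $Q_i=Q^{\pi_i}$, and $(\pi_i)$ is a run.

The three policies are distinct because their value functions are. Evaluation is exact. Any two rows of $M^{\pi_i}$ are within $\gamma$ in total variation, and $\gamma^T\le\exp(-2)<1/4$. So the cycle is regular. $\square$

**Proof of Theorem 3(b):** Let $x_0=\delta/30$. We first show that
$$G(x_0)-G(-x_0)<1/4.$$
Suppose otherwise, and use the process of Lemma 7 with $\ell=1$. Put $m_\pm=2G(\pm x_0)-1$, and choose $F$ so that $E_{m_\pm}F=\mp(2-m_\pm^2)x_0/2$. Now $E_mF$ is an affine function of the probability of action $+1$. We have prescribed values in $[-x_0,x_0]$ at two points at least $1/4$ apart, so $\|F\|\le7x_0$. By Lemma 7 the estimated gap alternates between $x_0$ and $-x_0$, with evaluation error at most $28x_0<\delta$. This is a regular cycle, contrary to hypothesis.

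By Lemma 8, $|xG'(x)|\le2/\sqrt H$ almost everywhere. Let $x=x_0\exp(\sqrt H/8)$. Since $G$ is locally Lipschitz, integration gives
$$G(x)-G(-x)<\frac14+\frac4{\sqrt H}\log\frac x{x_0}=\frac34 .$$
So either $1-G(x)\ge1/8$ or $G(-x)\ge1/8$. Take a one-state problem with $\Phi=I$ and reward gap $x$ or $-x$, respectively. From the first iteration on, the policy is fixed and chooses the worse action with probability at least $1/8$. Its loss is at least $Hx/8$. $\square$

Theorem 3(a) is proved in the Appendix.

## 6 Conclusions and Future Work

We showed that the smoothing needed to make approximate policy iteration converge is proportional to its evaluation error. With an entropy bonus, the critical temperature is of order $\delta(\sqrt H+\sqrt T)$. Better features therefore permit greedier behavior, and convergence to a unique limit is compatible with a loss that vanishes with $\delta$. The same is true of the original algorithm of Perkins and Precup, but with a gap rule the cost is superpolynomial in the horizon.

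Several questions remain. For two actions and $T=\lceil2H\rceil$, Theorem 3 places the best ratio of loss to error between $\exp(\Omega(\sqrt H))$ and $\exp(O(H^2))$, and we do not know the correct exponent. The lower bound does not cover operators that use the values of other states. It would also be useful to know how much of Theorem 1 survives when evaluation is stopped early, or when the error is controlled only in mean square.

## Appendix

We prove Theorem 3(a), so $b^\pi=0$ throughout. Lemma 8 suggests spreading the passage from uniform to greedy behavior over many scales. Put
$$\eta=\frac1{1000H^2},\qquad L=\frac{\log n}\eta,\qquad D=16H^2\delta,\qquad\tau=100D(\sqrt H+\sqrt T).$$
With $\sigma_\beta(q)=\mathrm{softmax}(\beta q)$, define
$$\Gamma(q)=\frac1L\int_{\exp(-L)/\tau}^{1/\tau}\sigma_\beta(q)\,\frac{d\beta}\beta .$$
This operator produces positive policies, is $1/\tau$-Lipschitz in the Euclidean norm, and is a gap rule when $n=2$.

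**Lemma 9** *For all $q$ and $f$, in every state:*

*(i) $\max_aq-\Gamma(q)q\le\tau\exp(L)\log n$.*

*(ii) $(\Gamma(q+f)-\Gamma(q))q\le2\eta\|f\|$.*

*(iii) If $\|f\|\le\tau/3$ and $k=\mathrm{Var}_{\Gamma(q)}f$, then $\mathrm{KL}(\Gamma(q)\|\Gamma(q+f))\le k/\tau^2$ and $|(\Gamma(q+f)-\Gamma(q))q|\le2\sqrt{\eta k}$.*

**Proof:** Let $\lambda_\beta=\max_aq-\sigma_\beta(q)q$, which is nonnegative and nonincreasing in $\beta$. The functions $\log\sum_a\exp(\beta(q-\max q))$ and $\mathrm{Ent}(\sigma_\beta(q))$ are nonnegative and equal $\log n$ at $\beta=0$. Their derivatives in $\beta$ are $-\lambda_\beta$ and $-\beta\mathrm{Var}_{\sigma_\beta(q)}q$. Hence
$$\int_0^\infty\lambda_\beta\,d\beta\le\log n,\qquad\int_0^\infty\beta\,\mathrm{Var}_{\sigma_\beta(q)}q\,d\beta\le\log n.\tag{10}$$
The first bound gives $\lambda_\beta\le(\log n)/\beta$, which proves (i).

Since $\sigma_\beta(q+f)\ge\exp(-2\beta\|f\|)\sigma_\beta(q)$, we have $(\sigma_\beta(q+f)-\sigma_\beta(q))q\le2\beta\|f\|\lambda_\beta$. Integrating proves (ii).

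For (iii), apply Lemma 1(ii) at each $\beta$, and note that the average of $\mathrm{Var}_{\sigma_\beta(q)}f$ over the mixture is at most $k$. The first claim follows from joint convexity of divergence. The second follows from Cauchy–Schwarz and (10). $\square$

**Proof of Theorem 3(a):** By Lemma 9(ii), the map $Bq=r+\gamma P(\Gamma(q)q)$ is a contraction with modulus at most $\gamma+2\eta$. Let $Q^\circ$ be its fixed point and $\pi^\circ=\Gamma(Q^\circ)$, so that $Q^\circ=Q^{\pi^\circ}$. Along a regular run, write $\hat Q_i=\hat Q^{\pi_i}$, $u_i=\|\hat Q_i-Q^\circ\|$ and $\bar u_i=\max\{u_i,u_{i-1}\}$.

Lemma 9(ii) gives the upper bound
$$Q^{\pi_{i+1}}-Q^\circ=(I-\gamma P^{\pi_{i+1}})^{-1}\gamma P\big((\pi_{i+1}-\pi^\circ)Q^\circ\big)\le2\eta Hu_i.$$
It also gives $(\pi_i-\pi_{i+1})\hat Q_i\le4\eta\bar u_i$, so $B\hat Q_i-\hat Q_i\ge-2\delta-4\eta\bar u_i$. Therefore
$$Q^{\pi_{i+1}}-B\hat Q_i=\sum_{t\ge1}(\gamma P^{\pi_{i+1}})^t(B\hat Q_i-\hat Q_i)\ge-H(2\delta+4\eta\bar u_i).$$
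Combining these bounds with $\|B\hat Q_i-Q^\circ\|\le(\gamma+2\eta)u_i$,
$$u_{i+1}\le(\gamma+6\eta H)\bar u_i+3H\delta\le\Big(1-\frac1{2H}\Big)\bar u_i+3H\delta .$$
Thus $\limsup u_i\le6H^2\delta$. From some iteration on, all the functions $\hat Q_i$ and $Q^{\pi_i}$ are within $D$ of one another.

For large $i$, take $\pi=\pi_i$, $\pi'=\pi_{i+1}$, $k=\mathrm{Var}_\pi f_i$ and $K=2N_i^2$, so that $E_pk\le K$ and $k\le D^2$. By Lemma 9(iii), Lemma 2 and (2),
$$\sqrt{E_{p'}k}\le\big(1+2D\sqrt T/\tau\big)\sqrt K\le2\sqrt K .$$
Lemma 9(iii) with $q=\hat Q_{i-1}$, together with Pinsker's inequality, gives
$$|g|,\ |g'|\le\big(2\sqrt\eta+\sqrt2\,D/\tau\big)\sqrt k.$$
Apply Lemma 4 with divergence bound $K/\tau^2$, and use the second bound of (6):
$$N_{i+1}\le\Big(14\delta\sqrt T/\tau+\sqrt{5H}\,\big(2\sqrt\eta+\sqrt2\,D/\tau\big)\Big)\sqrt2\,N_i\le N_i/2 .$$
Convergence to a regular fixed point follows as in Section 4.4. For two regular fixed points, the same computation with $q=\hat Q$, $k=\mathrm{Var}_\pi f$ and $K=2N^2$ gives $N\le N/2$, so they coincide.

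Finally, at a regular fixed point, Lemma 9(i) gives $\max_aQ^\pi-\pi Q^\pi\le2\delta+\tau\exp(L)\log n$. The loss is at most $H$ times this Bellman residual. Since $\exp L=n^{1000H^2}$, the loss is at most $n^{O(H^2)}\sqrt T\,\delta$. $\square$
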